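# Detecting Smooth Edges at the Minimax Contrast in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** How faint can a curved edge be if it must be found in less time than it takes to read the image? We study this question for $n\times n$ images with Gaussian noise and step edges that span the image width and have three bounded derivatives. For $1/2<\kappa<5/8$, Wang, Trouvé, Amit and Nadler computed all candidate edge responses in a strip of $n^\kappa$ columns in $O(n^{4\kappa-1/2})$ operations. We lower this to the optimal $O(n^{3\kappa})$ for all $1/2<\kappa\le 2/3$. Our main result is a detector that is faster than listing the candidates. For a fixed mask width, and with machine words of $\Theta(\log n)$ bits, it detects edges of contrast $Cn^{-1/3}$ with vanishing error in $O(n^2/\sqrt{\log n})$ operations. If edges may be as close as twice the mask width, no test detects contrast $cn^{-1/3}$, whatever its runtime. In that setting, and at contrast $Cn^{-1/3}$, the detector also reads the optimal number of pixels up to a constant, even among adaptive methods. All results are asymptotic.

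**Keywords** Curved edge detection · Sublinear algorithm · Minimax testing · Adaptive sampling

## 1 Introduction

A faint edge becomes visible only after many pixels have been summed along it. When its shape is unknown, many such sums must be tried, and a limit on runtime becomes a limit on the detectable contrast. Horev et al. [14] studied this trade-off for straight edges, by searching a few image strips.

Wang, Trouvé, Amit and Nadler [20] treated smooth curved edges. For a strip of $n^\kappa$ columns, their main theorem gives a set of candidate curves that approximates every smooth edge with bounded error, and computes all its responses in

$$\begin{cases}O(n^{1+\kappa}\log n),&\kappa\in[0,\tfrac12],\\ O(n^{4\kappa-1/2}),&\kappa\in(\tfrac12,\tfrac58)\end{cases}\tag{1}$$

operations. Thresholding these responses detects contrasts of order $n^{-\kappa/2}\sqrt{\log n}$. They suggested that a dyadic recursion might achieve $O(n^{3\kappa}\log n)$ with a larger approximation error, and they asked for lower bounds.

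Several other lines of work bear on these questions.

- **Fast summation.** Recursive summation along lines is due to Brady [6] and to Brandt and Dym [7], among others. Kazimirov and Nikolaev [15] obtain bounded error at a cost of $\log^3 n$ per pixel. In pulsar astronomy, Smith [18] gave a tree algorithm for quadratic phase models with constant cost per template. Kumar and Zackay [16] combine such a recursion with successive pruning.
- **Pruning.** Pruned search trees were analyzed for road tracking by Coughlan and Yuille [11].
- **Statistical limits.** Arias-Castro, Candès and Durand [1] found the minimax detection rate for bands around Hölder curves, up to a factor $(\log n)^{3/2}$. For three derivatives it is $n^{-1/3}$. Dynamic programming over chains of polynomial pieces [3, 4] attains rates of this kind. At pixel accuracy, however, the network of [4] has order $n^{7/3}$ nodes.
- **Near-linear time.** The curved edge detector of Ofir et al. [17] is nearly linear in the number of pixels, and reads all of them.

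In this work we show that, for edges with three bounded derivatives, the minimax contrast can be reached in sublinear time. Sect. 2 defines the model. In Sect. 3 we replace the second line of (1) by the optimal $O(n^{3\kappa})$, up to $\kappa=2/3$ (Theorem 1). This step adapts the recursions of [6, 15, 18], with a mesh chosen to make the error an arbitrarily small constant when $\kappa<2/3$.

Computing all responses is still too slow at the minimax contrast. Sect. 4 contains our main result (Theorem 2), a detector that computes only a vanishing fraction of them. The table compares the three methods for a fixed mask width and contrast $\varepsilon\le n^{-1/4-\zeta}$, with $\zeta>0$ fixed.

| Method | Operations | Sublinear for |
|---|---|---|
| Wang et al. [20] | $\varepsilon^{-8}n^{-1/2}\log^4 n$ | $\varepsilon\gg n^{-5/16}\sqrt{\log n}$ |
| Theorem 1 and thresholding | $\varepsilon^{-6}\log^3 n$ | $\varepsilon\gg n^{-1/3}\sqrt{\log n}$ |
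| Theorem 2 | $\varepsilon^{-6}/\sqrt{\log n}$ | $\varepsilon\ge Cn^{-1/3}$ |

The last line uses arithmetic on $\Theta(\log n)$-bit words. Theorem 2 also allows wide masks, which give polynomially smaller runtimes for well separated edges.

Sect. 5 gives three lower bounds, for images in which edges may be two mask widths apart (Theorem 3). The contrast $n^{-1/3}$ is optimal up to a constant. For polynomially small contrast, so is the number of pixels read. Finally, a bank of linear filters with a union-bound threshold cannot improve on the second line of the table, however its filters are designed. Sect. 6 lists what remains open. Proofs are in the Appendix.

## 2 Problem Setup

We observe
$$U(x,y)=u(x,y)+\xi(x,y),\qquad 1\le x,y\le n,$$
where the $\xi(x,y)$ are independent standard Gaussians. Contrast is thus measured in units of the noise level.

**Notations** The letter $Z$ denotes a standard Gaussian, and logarithms are natural. Constants may depend on the parameters that we declare fixed. An *operation* is an arithmetic step, comparison or rounding on real numbers, a memory access, or a standard instruction on words of $\Theta(\log n)$ bits.

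**Regular curves** Fix $\boldsymbol b=(b_1,b_2,b_3)$ with positive entries. As in [20], $\mathcal R_{\boldsymbol b,n}$ is the set of functions $g(x)=nf(x/n)$, where $f:[0,1]\to(0,1)$ satisfies $\|f^{(k)}\|_\infty\le k!\,b_k$ for $k=1,2,3$. The smoother classes of [20] are subsets of this one.

**Responses** For an integer mask width $\omega$, the pixel response is
$$R(x,y)=\frac1{\sqrt{2\omega}}\sum_{k=y+1}^{y+\omega}\big(U(x,k)-U(x,k-\omega)\big)$$
if $\omega\le y\le n-\omega$, and $0$ for all other integers $y$. Prefix sums give all responses of one column in $O(n)$ operations. For a curve $h$ on a set $I$ of columns, let
$$T(h)=\sum_{x\in I}R(x,\lfloor h(x)\rfloor).$$
The edge response of $h$ is $T(h)/\sqrt{|I|}$.

**Definition 1** A curve $g\in\mathcal R_{\boldsymbol b,n}$ with $2\omega\le g\le n-2\omega$ is an *$(\varepsilon,\omega)$-edge* of $u$ if the following holds in every column $x$. The image $u$ is constant on the $2\omega$ rows just above row $\lfloor g(x)\rfloor$, and constant on the $2\omega$ rows ending at that row. The first constant exceeds the second by at least $\varepsilon$.

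Nothing is assumed about the rest of the image. Edges of the opposite sign are handled by passing to $-U$. For an $(\varepsilon,\omega)$-edge,
$$\mathbb E R(x,y)\ge\frac{\varepsilon}{\sqrt{2\omega}}\big(\omega-|y-\lfloor g(x)\rfloor|\big)\qquad\text{if }|y-\lfloor g(x)\rfloor|\le\omega.\tag{2}$$

The *risk* of a test is its largest false alarm probability over constant images, plus its largest miss probability over images with an $(\varepsilon,\omega)$-edge.

## 3 Computing All Responses in a Strip

A *block* $I$ is a set of $\ell$ consecutive columns, where $\ell$ is a power of two. If $c$ is its center, we write a quadratic on $I$ as
$$p(x)=a_0+a_1t+a_2t^2,\qquad t=(x-c)/\ell,$$
and identify $p$ with $(a_0,a_1,a_2)$. With $\beta=b_1+b_2$, let
$$\mathcal Q_I=\{p:\ |a_1|+|a_2|\le\beta\ell,\ \ |a_2|\le b_2\ell^2/n\},\qquad \mathcal Q_I(\delta)=\mathcal Q_I\cap(\delta\mathbb Z)^3 .$$
The *rounding* $[p]_{I,\delta}$ moves $a_0$ down, and $a_1,a_2$ toward zero, to multiples of $\delta$.

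**Lemma 1** *(i) If $p\in\mathcal Q_I$, then $[p]_{I,\delta}\in\mathcal Q_I(\delta)$ and $|p-[p]_{I,\delta}|\le2\delta$ on $I$.*

*(ii) If $p\in\mathcal Q_I$ and $I'$ is a half of $I$, then $p\in\mathcal Q_{I'}$.*

*(iii) The quadratic Taylor polynomial of $g\in\mathcal R_{\boldsymbol b,n}$ at $c$ lies in $\mathcal Q_I$, and differs from $g$ on $I$ by at most $b_3\ell^3/(8n^2)$.*

These properties let us build the sums on a block from those on its halves. Each level of the recursion adds a rounding error. The lower levels have far fewer quadratics, so we can afford a finer mesh there.

**Lemma 2** *Let $I$ be a block of $L\ge2$ columns and let $0<\delta\le n$. There are curves $h_p$, $p\in\mathcal Q_I(\delta)$, independent of the image, with $|h_p-p|\le7\delta$ on $I$. The table $T_I[p]=T(h_p)$ vanishes for $|a_0|>(8+\beta)n$, and its other entries can be computed in*
$$O\big((1+\delta^{-2})\,nL\log^3n+\delta^{-3}L^3\big)$$
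*operations.*

**Theorem 1** *Fix $\eta>0$, and let $I$ be a block of $L\ge2$ columns. There is a search space $\mathcal S$ such that each $g\in\mathcal R_{\boldsymbol b,n}$ has some $h\in\mathcal S$ with*
$$\max_{I}|h-g|\le\eta+\frac{b_3L^3}{8n^2},$$
*and all edge responses of $\mathcal S$ can be computed exactly in $O(nL\log^3n+L^3)$ operations.*

*In particular, if $L\asymp n^\kappa$ with $\kappa\in(\frac12,\frac23]$, the error is bounded and the cost is $O(n^{3\kappa})$. For such $L$, every search space with bounded error has $\Omega(n^{3\kappa})$ elements.*

We claim no improvement for $\kappa\le1/2$. There our bound exceeds (1) by a factor $\log^2n$, because it controls the error of the line recursion, which [20] treats as negligible.

## 4 Detection Without Computing All Responses

A single threshold needs about $\varepsilon^{-2}\log n$ columns. We instead use blocks of about $\varepsilon^{-2}$ columns, on which each candidate carries only a constant amount of evidence. Candidates are chained across blocks and pruned in stages.

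Two obstacles remain. The full table of even one block has order $n^2$ entries at the minimax contrast. And there are that many candidates to discard. We handle the first by tabulating only sub-blocks. For the second, we reduce each sub-block response to one bit, so that many candidates fit in a machine word.

### 4.1 Parameters

Fix $\gamma\in(0,1)$ and $\theta\in(0,\frac12]$. We assume
$$2\le\omega\le n^\gamma,\qquad C\,n^{-1/3}\omega^{-2/3}\le\varepsilon\le(\omega\log n)^{-1/2}.\tag{3}$$
The upper bound on $\varepsilon$ excludes no image, since $\varepsilon$ is only a lower bound on the contrast. Set
$$B=15^3,\qquad D=\frac{100}{\theta^2},\qquad A^2=\frac{24D\log B}{1-\gamma},$$
$$\eta=\max(1,\lfloor\theta\omega\rfloor),\qquad\delta=\frac{\eta}{12},\qquad s=\varepsilon\sqrt{\omega/8},\qquad N=\frac n\omega .$$
Note that $\theta\omega/2\le\eta\le\omega/2$. Let $L$ be the least power of two with $Ls^2\ge A^2$. If $C$ is large enough, (3) gives
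$$8A^2\log n\le L\le\frac{16A^2}{\omega\varepsilon^2}=O(nN^{-1/3}),\qquad\frac{b_3L^3}{n^2}\le\delta.\tag{4}$$

Let $I_1,I_2,\dots$ be consecutive blocks of $L$ columns, with centers $c_1,c_2,\dots$. We group them into *stages* $i=0,\dots,i_*$. Stage $i$ consists of the next
$$K_i=2^i\lceil DA^{-2}\log\log n\rceil$$
blocks, and $i_*$ is the first index with $K_i\ge DA^{-2}\log n$. Stages $0,\dots,i$ together have fewer than $2K_i$ blocks. For large $n$ we have $K_{i_*}<2DA^{-2}\log n$, so the whole strip has $W=O(L\log n)=o(n)$ columns.

Each block of stage $i$ is cut into $m_i$ equal *sub-blocks*. Here $m_0$ is the largest power of two not exceeding $(\log n)^{1/3}$. For $i\ge1$, $m_i$ is the largest power of two not exceeding $\log n$.

### 4.2 Paths and Votes

A quadratic with coefficients $(a_0,a_1,a_2)$ on $I_k$ has coefficients
$$\Psi(a_0,a_1,a_2)=(a_0+a_1+a_2,\ a_1+2a_2,\ a_2)$$
on $I_{k+1}$. We chain pieces in good continuation, as in [4] and in the tracking step of [20].

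**Definition 2** A *path* is a sequence $p_k\in\mathcal Q_{I_k}(\delta)$, $k=1,\dots,K$, such that $p_1$ has $a_0\in[0,n]$ and each coefficient of $p_{k+1}-\Psi p_k$ is at most $7\delta$ in absolute value. On a sub-block $I'\subset I_k$, the *curve* of the path is the curve $h_q$ of Lemma 2, with $q=[p_k]_{I',\delta}$. The sub-block *votes* for the path if $T_{I'}[q]>0$.

Each piece has at most $B$ successors. The number $G$ of possible first pieces satisfies
$$G=O\Big(\frac n\omega\Big(1+\frac L\omega\Big)\Big(1+\frac{L^2}{n\omega}\Big)\Big)=O\big(nL+(L/\omega)^3\big)=O(n^2).\tag{5}$$

**Lemma 3** *For every $g\in\mathcal R_{\boldsymbol b,n}$ there is a path through all stages whose curve is within $\eta$ of $g$.*

We call it the *true path* of $g$. A path *passes* stage $i$ if it receives at least
$$K_im_i\Big(\frac12+\frac{A}{6\sqrt{m_i}}\Big)$$
votes from the sub-blocks of that stage.

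**Lemma 4** *Let $n$ be large. A path along whose curve $\mathbb ER=0$ passes stage $i$ with probability at most $e^{-A^2K_i/18}$. The true path of an $(\varepsilon,\omega)$-edge fails stage $i$ with probability at most $e^{-A^2K_i/18}$.*

### 4.3 The Algorithm and Its Guarantee

```
Algorithm 1  Detection by staged voting
Input: the noisy image, epsilon, omega
1. Compute the table of Lemma 2, with mesh delta, on every sub-block.
2. Count the votes of all paths through stage 0, using packed words.
   List the paths that pass.
3. For i = 1, ..., i*: for each listed path, try all B^(K_i) ways of
   continuing it through stage i. Replace the list by those
   continuations that are paths and pass stage i.
4. If the list is empty, report "no edge". Otherwise report "edge"
   and output the listed curve h with the largest T(h).
Budget: count the paths listed in step 2 and the continuations tried
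   in step 3. If the count exceeds G / (log n)^3, stop and report "edge".
```

**Theorem 2** *Fix $\boldsymbol b$, $\gamma$ and $\theta$. There is a constant $C$ such that the following hold as $n\to\infty$, uniformly under (3).*

*(i) Algorithm 1 reads $O\big(n\log n/(\omega\varepsilon^2)\big)$ pixels. On every input it ends within*
$$O\left(\frac{n\log^4n}{\omega\varepsilon^2}+\frac1{(\omega\varepsilon)^6\sqrt{\log n}}\right)\tag{6}$$
*operations, and this is $O(n^2/\sqrt{\log n})$.*

*(ii) Its risk tends to zero.*

*(iii) Suppose $u$ takes only two values, one on each side of an $(\varepsilon,\omega)$-edge $g$. With probability tending to one, the algorithm outputs a curve $h$ with $|\lfloor h\rfloor-\lfloor g\rfloor|<\omega$ in at least a fraction $1-1/\omega-2\theta$ of the $W$ columns.*

For example, let $\omega\asymp n^\gamma$ and $\varepsilon=n^{-\kappa/2}$ with $\gamma<\kappa<\frac23+\frac43\gamma$. The runtime is then $O(n^{1+\kappa-\gamma}\log^4n+n^{3\kappa-6\gamma})$. So well separated edges can be detected polynomially faster, and beyond $\kappa=2/3$, though they are located only to within $\omega$.

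## 5 Lower Bounds

Our lower bounds use the *band images*
$$u_g(x,y)=\varepsilon\,\mathbf 1\{\lfloor g(x)\rfloor<y\le\lfloor g(x)\rfloor+2\omega\},$$
of which $g$ is an $(\varepsilon,\omega)$-edge. They say nothing about images in which all edges are known to be much farther apart. For an isolated boundary, see [9].

A *linear scan* consists of fixed arrays $v_1,\dots,v_M$ of unit Euclidean norm and a threshold $\tau$ with $M\,\mathbb P(|Z|>\tau)\le1/20$. It reports an edge when $\max_i|\langle v_i,U\rangle|>\tau$. The detection step of [20], with false alarm rate at most $1/20$, is of this form.

**Theorem 3** *Fix $\boldsymbol b$, $\gamma\in(0,1)$ and $\zeta>0$, and let $2\le\omega\le n^\gamma$. There is $c>0$ such that the following hold as $n\to\infty$.*

*(a) If $\varepsilon\le c\,n^{-1/3}\omega^{-2/3}$, every test has risk at least $1-o(1)$.*

*(b) If $\omega\varepsilon\le n^{-\zeta}$, every test that reads $o\big(n\log n/(\omega\varepsilon^2)\big)$ pixels has risk at least $1-o(1)$. The pixels may be chosen adaptively and at random.*

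*(c) If a linear scan detects every band image with a parabolic edge with probability at least $1/2$, then $M\ge c\,(\omega\varepsilon)^{-6}\log^3(2M)$.*

Part (a) matches (3), and removes the logarithmic gap of [1] for this class. Part (b) matches the pixel count of Theorem 2. It contrasts with sparse signal detection, where adaptive sensing removes the logarithm [8, 13]. By part (c), for fixed $\omega$, a scan with $o(n^2)$ filters needs $\varepsilon\gg n^{-1/3}\sqrt{\log n}$, even for infinitely smooth edges.

## 6 Discussion and Future Work

For edges with three bounded derivatives, requiring sublinear time costs at most a constant factor in the detectable contrast. The result is asymptotic. The constants in Algorithm 1 are very large, and we report no experiments. For fixed $\omega$, the saving over $n^2$ at the threshold is only logarithmic, and it relies on word-level parallelism.

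We do not know whether the exponent $6$ in (6) is optimal among all algorithms, since Theorem 3(c) covers only linear scans. A smaller exponent would be of most interest for edges with four or more derivatives, whose minimax contrast lies below $n^{-1/3}$. We have also located the edge only inside the strip. A probabilistic analysis of tracking beyond it remains to be done.

## Appendix: Proofs

*Proof of Lemma 1* Rounding does not increase $|a_1|$ or $|a_2|$. Since $|t|\le1/2$, it changes $p$ by at most $\delta(1+\frac12+\frac14)$. This gives (i).

On a half of $I$, the linear and quadratic coefficients of $p$ are $a_1/2\pm a_2/4$ and $a_2/4$. This gives (ii).

The Taylor polynomial has $|a_1|\le b_1\ell$ and $|a_2|\le b_2\ell^2/n\le b_2\ell$. Its error is bounded using $\|g'''\|_\infty\le6b_3/n^2$ and $|x-c|\le\ell/2$. This gives (iii). □

*Proof of Lemma 2* Write $L=2^J$. On the dyadic sub-blocks of width $\ell$ we use the mesh
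$$\delta_\ell=\delta\max\big(1/J,\ \sqrt{\ell/L}\big),$$
so that $\delta_L=\delta$.

On a single column, let $h_p=a_0$. On a block of width $\ell>1$ with halves $I'$ and $I''$, let $h_p$ be the concatenation of the curves of $p'=[p]_{I',\delta_{\ell/2}}$ and $p''=[p]_{I'',\delta_{\ell/2}}$. This is well defined by Lemma 1. The table entry of $p$ is $T_{I'}[p']+T_{I''}[p'']$, which costs $O(1)$ operations. At every level,
$$|h_p-p|\le2\sum_{\ell<L}\delta_\ell\le2\delta\Big(1+\frac1{\sqrt2-1}\Big)\le7\delta .$$
Hence $|h_p-a_0|\le(7+\beta)n$, and the entries with $|a_0|>(8+\beta)n$ vanish.

Since $\ell,\delta_\ell\le n$, the number of other entries at width $\ell$ is
$$O\Big(\frac L\ell\cdot\frac n{\delta_\ell}\Big(1+\frac\ell{\delta_\ell}\Big)\Big(1+\frac{\ell^2}{n\delta_\ell}\Big)\Big)=O\Big(\frac{nL}{\ell\delta_\ell}+\frac{nL}{\delta_\ell^2}+\frac{L\ell^2}{\delta_\ell^3}\Big).$$
By $\delta_\ell\ge\delta/J$, the first two terms sum over $\ell$ to $O(nLJ/\delta+nLJ^3/\delta^2)$. By $\delta_\ell\ge\delta\sqrt{\ell/L}$, the third is at most $\delta^{-3}L^3\sqrt{\ell/L}$, which sums to $O(\delta^{-3}L^3)$. The pixel responses cost a further $O(nL)$. □

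*Proof of Theorem 1* Apply Lemma 2 with $\delta=\eta/9$, and let $\mathcal S=\{h_p:0\le a_0\le n\}$. Given $g$, take for $p$ its rounded Taylor polynomial. The error bound follows from Lemma 1.

For the last claim, consider the parabolas with
$$|a_0-n/2|\le c_0n,\qquad|a_1|\le c_0L,\qquad|a_2|\le c_0L^2/n .$$
For small $c_0$ they all lie in $\mathcal R_{\boldsymbol b,n}$, and their coefficients fill a box of volume $8c_0^3L^3$. Suppose two of them are within $E$ of the same curve on $I$. Evaluating their difference at the first, a middle and the last column shows that their coefficients differ by $O(E)$. Each candidate curve therefore covers volume $O(E^3)$, and $\Omega(L^3/E^3)$ candidates are needed. □

*Proof of Lemma 3* Let $P_k$ be the quadratic Taylor polynomial of $g$ at $c_k$, and let $p_k=[P_k]_{I_k,\delta}$. By Taylor's theorem, the three coefficients of $P_{k+1}-\Psi P_k$ are bounded by $1$, $3$ and $3$ times $b_3L^3/n^2$. By (4) they are at most $3\delta$.

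The map $\Psi$ has norm $3$ for the maximum norm. So the coefficients of $p_{k+1}-\Psi p_k$ are at most $\delta+3\delta+3\delta$, and $(p_k)$ is a path.

Its curve is within $2\delta+7\delta$ of $p_k$, by Lemmas 1 and 2. In turn, $p_k$ is within $2\delta+\delta/8$ of $g$. The total is less than $12\delta=\eta$. □

*Proof of Lemma 4* Write $m=m_i$. Different sub-blocks use different columns, so their votes are independent. If $\mathbb ER=0$ along the curve, each sub-block sum is a centered, possibly degenerate Gaussian. It votes with probability at most $1/2$.

Since $\eta$ is an integer, the curve $h$ of the true path has $|\lfloor h\rfloor-\lfloor g\rfloor|\le\eta\le\omega/2$. By (2), each of its sub-block sums has mean at least $sL/m$, and its variance is $L/m$. It therefore votes with probability at least
$$\mathbb P\big(Z\le A/\sqrt m\big)\ge\frac12+\frac A{3\sqrt m}.$$
Here we used $A\le\sqrt m$ for large $n$, and $\mathbb P(Z\le z)\ge\frac12+\frac z3$ on $[0,1]$.

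In both cases, an error requires the average of $K_im$ votes to deviate from its mean by at least $A/(6\sqrt m)$ in a given direction. Hoeffding's inequality bounds this probability by $\exp(-2K_im\cdot A^2/(36m))$. □

*Proof of Theorem 2*

**Runtime.** The algorithm reads $nW=O(nL\log n)$ pixels. By Lemma 2 and $\delta\asymp\omega$, the tables of one block of stage $i$ cost
$$O\big(nL\log^3n+(L/\omega)^3/m_i^2\big).$$
Stage 0 has $O(\log\log n)$ blocks, with $m_0\asymp(\log n)^{1/3}$. The other stages have $O(\log n)$ blocks in total, with $m_i\asymp\log n$. Step 1 thus costs
$$O\big(nL\log^4n+(L/\omega)^3/\sqrt{\log n}\big).\tag{7}$$

Consider step 2. Call two paths *parallel* if one arises from the other by adding the same multiple of $\delta$ to all its constant coefficients. Each class of parallel paths has $H=\lfloor n/\delta\rfloor+1\ge n^{1-\gamma}$ members. There are at most $GB^{K_0}/H$ classes, which we enumerate through their members with $a_0=0$ in the first piece.

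Since $a_0$ is rounded down, rounding commutes with these shifts. So on each sub-block, the $H$ members of a class consult $H$ table entries with the same $(a_1,a_2)$ and consecutive values of $a_0$.

We store the votes in this order, in fields of $O(\log\log n)$ bits. Such a field can hold any count up to $K_0m_0$ with a spare top bit. Packing takes time proportional to the size of the tables.

For each class we add $K_0m_0$ runs of $H$ fields, one word at a time. We then add a constant to every field, so that its top bit shows whether the path passes. Words with a top bit set are scanned in $O(\log n)$ operations, which we charge to a listed path. The choice of $A$ gives $B^{K_0}\le B(\log n)^{1/24}$. Apart from the charged operations, the cost is
$$O\Big(GB^{K_0}K_0m_0\frac{\log\log n}{\log n}\Big)=O\Big(\frac{G(\log\log n)^2}{(\log n)^{5/8}}\Big)=O\Big(\frac G{\sqrt{\log n}}\Big).$$

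Each path counted against the budget costs $O(\log^2n)$ operations in steps 2 to 4. These total $O(G/\log n)$. By (5), the whole runtime is bounded by (7), and (4) turns this into (6). Under (3), the two terms of (6) are $O(n^2N^{-1/3}\log^4n)$ and $O(N^2/\sqrt{\log n})$. Since $N\ge n^{1-\gamma}$, this proves (i).

**Risk.** Let $u$ be constant, and let $X$ be the count that would be reached if the budget were not enforced. At stage $i\ge1$ there are at most $GB^{2K_i}$ possible continuations. Each is tried only if its initial part passed stage $i-1$, which has probability at most $e^{-A^2K_i/36}$ by Lemma 4. The expected number of paths listed at stage 0 obeys the same bound with $i=0$. Since $2\log B\le A^2/360$ and $D\ge400$,
$$\mathbb EX\le G\sum_{i\ge0}e^{-A^2K_i/40}\le G\sum_{i\ge0}(\log n)^{-10\cdot2^i}\le\frac{2G}{\log^{10}n}.\tag{8}$$
By Markov's inequality, the budget is exceeded with probability $o(1)$. The expected number of paths that pass the last stage is at most $Ge^{-A^2K_{i_*}/40}\le Gn^{-10}=o(1)$. So the false alarm probability tends to zero.

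If $u$ has an $(\varepsilon,\omega)$-edge, its true path passes all stages with probability at least $1-\sum_ie^{-A^2K_i/18}=1-o(1)$. The algorithm then reports an edge, whether or not it stops early. This proves (ii).

**Location.** Let the two values of $u$ differ by $\mu\ge\varepsilon$, and put $s_*=\mu\sqrt{\omega/2}\ge2s$. Then
$$\mathbb ER(x,y)=s_*\max\big(0,\ 1-|y-\lfloor g(x)\rfloor|/\omega\big).\tag{9}$$

We first check that the budget is respected. The curve of any path stays within $O(W+\omega\log n)=O(nN^{-1/3}\log n)$ of the constant coefficient of its first piece. Also, $g$ varies by at most $b_1W$ on the strip. So only a fraction $O(N^{-1/3}\log n)$ of first pieces can start a path that meets the support of (9).

The choice of $A$ gives $B^{2K_{i_*}}\le n^{(1-\gamma)/6}\le N^{1/6}$. These first pieces therefore contribute at most $O(GN^{-1/6}\log^2n)=o(G/\log^3n)$ to the count. The contribution of all other first pieces obeys (8). Hence, with probability $1-o(1)$, step 4 is reached and the true path is in the list.

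There are at most $GN^{1/6}\le n^4$ paths through all stages. With probability $1-o(1)$, the sum $T$ of each differs from its mean by at most $\sqrt{10W\log n}$. By (9), the true path has mean at least $Ws_*(1-\eta/\omega)$. A curve with $|\lfloor h\rfloor-\lfloor g\rfloor|<\omega$ in a fraction $\pi$ of the columns has mean at most $Ws_*\pi$.

Since $Ws^2\ge K_{i_*}A^2\ge D\log n$, the maximizer of $T$ satisfies
$$\pi\ge1-\frac\eta\omega-\frac2{s_*}\sqrt{\frac{10\log n}W}\ge1-\frac\eta\omega-\sqrt{\frac{10}D}\ge1-\frac1\omega-2\theta .$$
This proves (iii). □

In the remaining proofs, $\mathbb P_0$ is the law of $U$ when $u=0$, and $\mathbb P_g$ is its law when $u=u_g$. For any prior on $g$, the risk of a test is at least one minus the total variation distance between $\mathbb P_0$ and the mixture of the $\mathbb P_g$. The letter $C$ now denotes a generic constant.

*Proof of Theorem 3(a)* We use the second moment method with a prior on curves that rarely overlap, as in [1, 2]. The overlap is bounded by a local nondeterminism argument in the manner of Berman [5].

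The likelihood ratio of the mixture has second moment $\mathbb E\exp\langle u_g,u_{\tilde g}\rangle$ under $\mathbb P_0$, where $g,\tilde g$ are independent draws from the prior. It suffices to show that this tends to $1$.

Let $\rho=(2\omega+2b_1)/n$, and choose the integer $J$ with $8^{-J}\le\rho<8^{1-J}$. Let $\varphi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put
$$f(t)=\chi+c_0\sum_{j=0}^J2^{-J}4^{-j}\sum_{k=0}^{2^j}\chi_{jk}\,\varphi(2^jt-k).$$
The coefficients are independent, with $\chi$ uniform on $[\frac25,\frac35]$ and each $\chi_{jk}$ uniform on $[-1,1]$. At any point, at most two terms of level $j$ are nonzero. So the double sum and its first three derivatives are $O(\sum_j2^{j-J})=O(1)$. For small $c_0$, the curve $g(x)=nf(x/n)$ lies in $\mathcal R_{\boldsymbol b,n}$ and takes values in $[n/4,3n/4]$.

If the two bands meet in column $x$, then $|g-\tilde g|\le2\omega+2b_1$ on $[x-1,x]$. Hence $\langle u_g,u_{\tilde g}\rangle\le\lambda Y$, where $Y$ is the measure of $\{t\in[0,1]:|f(t)-\tilde f(t)|\le\rho\}$ and
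$$\lambda=2\omega n\varepsilon^2\le Cc^2\rho^{-1/3}.$$

We claim that for $t_1<\dots<t_m$,
$$\mathbb P\big(|f-\tilde f|(t_i)\le\rho\text{ for all }i\big)\le10\rho\prod_{i=2}^m\psi(t_i-t_{i-1}),\qquad\psi(d)=\min\Big(1,\frac{C\rho^{2/3}}{d^2}\Big).\tag{10}$$
For $m=1$, condition on everything except $\chi$. For $m>1$, let $d=t_m-t_{m-1}$ and $j=\lceil\log_2(2/d)\rceil$. If $j>J$, then $d\le2\rho^{1/3}$ and $\psi(d)=1$, provided $C\ge4$.

If $j\le J$, let $k$ be an integer nearest to $2^jt_m$. The bump with index $(j,k)$ equals $1$ at $t_m$ and vanishes at $t_1,\dots,t_{m-1}$. Given all other coefficients, the last condition in (10) has probability at most $\rho\,2^J4^j/c_0\le C\rho^{2/3}/d^2$. Induction on $m$ proves the claim.

Since $\int_0^\infty\psi\le C'\rho^{1/3}$, integrating (10) gives $\mathbb EY^m\le m!\,10\rho\,(C'\rho^{1/3})^{m-1}$. For small $c$ we have $C'\lambda\rho^{1/3}\le1/2$. Therefore
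$$\mathbb Ee^{\lambda Y}\le1+20\rho\lambda=1+O(\rho^{2/3})\to1.\qquad\square$$

*Proof of Theorem 3(b)* Let $M=\lfloor n^\zeta\rfloor$, $N'=\lfloor n/(8\omega)\rfloor$ and $c_0=\min(b_1,\frac14)$. The prior is uniform on the $N'M$ lines
$$g(x)=\frac n4+2\omega j+\frac{c_0k}Mx,\qquad0\le j<N',\quad1\le k\le M .$$
Bands of equal slope are disjoint, so each pixel lies in at most $M$ bands. Bands of different slopes share $O(\omega^2M)$ pixels. Thus $\langle u_g,u_{\tilde g}\rangle\le C/M$ whenever $g\ne\tilde g$.

We condition on the internal randomness of the test. We may assume that it reads exactly $Q$ distinct pixels $z_1,\dots,z_Q$, where $\varepsilon^2Q=o(N'\log M)$. Let $\Lambda_g(t)$ be the likelihood ratio of $\mathbb P_g$ to $\mathbb P_0$ after $t$ reads. Let $\sigma_g$ be the first $t$ with $\Lambda_g(t)>\sqrt M$, and put
$$\Lambda^*_g(t)=\Lambda_g(t)\,\mathbf 1\{\sigma_g>t\}\le\sqrt M .$$

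Let $F$ be a set of at most $k$ distinct lines. The product $\prod_{g\in F}\Lambda_g(t)$ is the likelihood ratio of the image $\sum_{g\in F}u_g$, multiplied by the exponential of the sum of $u_g(z_i)u_{\tilde g}(z_i)$ over $i\le t$ and pairs $\{g,\tilde g\}\subset F$. The first factor has mean $1$ under $\mathbb P_0$. No pixel is read twice, so
$$\mathbb E_0\prod_{g\in F}\Lambda_g(t)\le e^{Ck^2/M}.\tag{11}$$

Next we show that no pixel ever attracts much posterior weight. Let $S_z(t)$ be the sum of $\Lambda_g^*(t)$ over the bands containing the pixel $z$. Expand $S_z(t)^k$ as a sum over $k$-tuples of lines, bound each repeated factor by $\sqrt M$, and apply (11). Each position of a tuple holds one of at most $M$ new lines or one of at most $k$ earlier ones. Hence
$$\mathbb E_0S_z(t)^k\le e^{Ck^2/M}(M+k\sqrt M)^k .$$
With $k=\lceil2\log n\rceil$ and $n$ large, this gives
$$\mathbb E_0\max_zS_z(t)\le n^{2/k}e^{Ck/M}(M+k\sqrt M)\le3M .$$

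Let $\nu_g$ be the number of reads in the band of $g$ up to time $\min(\sigma_g,Q)$. By a change of measure,
$$\sum_g\mathbb E_g\nu_g=\sum_{t=1}^Q\mathbb E_0S_{z_t}(t-1)\le3MQ .$$
The Kullback–Leibler divergence of $\mathbb P_g$ from $\mathbb P_0$, for the observations up to that time, is $\varepsilon^2\mathbb E_g\nu_g/2$. Doob's inequality gives $\mathbb P_0(\sigma_g\le Q)\le M^{-1/2}$. By data processing,
$$\frac{\varepsilon^2}2\mathbb E_g\nu_g\ge\mathbb P_g(\sigma_g\le Q)\frac{\log M}2-\log2 .$$
So the average over $g$ of $\mathbb P_g(\sigma_g\le Q)$ is at most $(3\varepsilon^2Q/N'+2\log2)/\log M=o(1)$.

Let $\bar\Lambda$ be the average of the $\Lambda^*_g(Q)$. We have just shown that $\mathbb E_0\bar\Lambda=1-o(1)$. By (11),
$$\mathbb E_0\bar\Lambda^2\le e^{C/M}+\frac{\sqrt M}{N'M}=1+o(1).$$
The likelihood ratio of the mixture is at least $\bar\Lambda$. The total variation distance between the laws of the observations is therefore at most $\mathbb E_0|1-\bar\Lambda|=o(1)$. □

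The last part rests on an estimate of Strichartz type. Estimates of this kind are classical. We include a short proof by the multilinear change of variables of Drury [12] and Christ [10].

**Lemma 5** *For nonnegative $F\in L^2(\mathbb R^2)$, let $\mathcal TF(a)=\int F(t,a_0+a_1t+a_2t^2)\,dt$. Then $\|\mathcal TF\|_{L^6(\mathbb R^3)}\le C\|F\|_2$.*

*Proof* Let $r(t)=\|F(t,\cdot)\|_2$. Write $(\mathcal TF)^3$ as $6$ times an integral over $t_1<t_2<t_3$. The map from $a$ to the values of the parabola at these three points has Jacobian $dd'(d+d')\ge(dd')^{3/2}$, where $d=t_2-t_1$ and $d'=t_3-t_2$. Minkowski's inequality in $L^2(da)$ gives
$$\|\mathcal TF\|_6^3\le6\int_{t_1<t_2<t_3}\frac{r(t_1)r(t_2)r(t_3)}{(dd')^{3/4}}\le6\,\|r\|_2\,\big\|r*|\cdot|^{-3/4}\big\|_4^2 .$$
The Hardy–Littlewood–Sobolev inequality on $\mathbb R$ [19, Ch. V] states that $\|r*|\cdot|^{-3/4}\|_4\le C\|r\|_2$. Finally, $\|r\|_2=\|F\|_2$. □

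*Proof of Theorem 3(c)* Let $f(t)=a_0+a_1t+a_2t^2$, with $a$ uniform on $[\frac25,\frac35]\times[-c_0,c_0]^2$. For small $c_0$, the curve $g(x)=nf(x/n)$ lies in $\mathcal R_{\boldsymbol b,n}$ and takes values in $[n/4,3n/4]$.

Given an array $v$ of unit norm, let $V(x,y)=|v(\lceil x\rceil,\lceil y\rceil)|$ on $(0,n]^2$, and $V=0$ elsewhere. The unit square of each pixel in the band lies within vertical distance $w=2\omega+1+b_1$ of $g$. So
$$|\langle v,u_g\rangle|\le\varepsilon\int_{-w}^w\int_0^nV(x,g(x)+y)\,dx\,dy=\varepsilon\int_{-w}^w\mathcal TF_y(a)\,dy,$$
where $F_y(t,z)=nV(nt,nz+y)$ has unit $L^2$ norm. Lemma 5 and Minkowski's inequality yield
$$\mathbb E\langle v,u_g\rangle^6\le C(\omega\varepsilon)^6.\tag{12}$$

The condition on the threshold implies $\tau\ge1$ and $\tau^2\ge c'\log(2M)$ for some $c'>0$. For every real $S$,
$$\mathbb P(|Z+S|>\tau)\le e^2\,\mathbb P(|Z|>\tau)+CS^6/\tau^6.\tag{13}$$
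For $|S|\le1/\tau$, this holds because the Gaussian hazard rate is at most $\tau+1/\tau$ on $(-\infty,\tau]$. For $1/\tau<|S|\le\tau/2$, the left side is at most $2e^{-\tau^2/8}(\tau S)^6\le CS^6/\tau^6$. For $|S|>\tau/2$, it is at most $1\le64S^6/\tau^6$.

Apply (13) with $S=\langle v_i,u_g\rangle$, sum over $i$, and average over $g$ using (12). This gives
$$\frac12\le\frac{e^2}{20}+\frac{CM(\omega\varepsilon)^6}{\tau^6}.$$
Since $e^2/20<0.37$, the result follows. □

## References

1. Arias-Castro, E., Candès, E.J., Durand, A.: Detection of an anomalous cluster in a network. Ann. Statist. **39**(1), 278–304 (2011)
2. Arias-Castro, E., Candès, E.J., Helgason, H., Zeitouni, O.: Searching for a trail of evidence in a maze. Ann. Statist. **36**(4), 1726–1757 (2008)
3. Arias-Castro, E., Donoho, D.L., Huo, X.: Adaptive multiscale detection of filamentary structures in a background of uniform random points. Ann. Statist. **34**(1), 326–349 (2006)
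4. Arias-Castro, E., Efros, B., Levi, O.: Networks of polynomial pieces with application to the analysis of point clouds and images. J. Approx. Theory **162**(1), 94–130 (2010)
5. Berman, S.M.: Local nondeterminism and local times of Gaussian processes. Indiana Univ. Math. J. **23**, 69–94 (1973)
6. Brady, M.L.: A fast discrete approximation algorithm for the Radon transform. SIAM J. Comput. **27**(1), 107–119 (1998)
7. Brandt, A., Dym, J.: Fast calculation of multiple line integrals. SIAM J. Sci. Comput. **20**(4), 1417–1429 (1999)
8. Castro, R.M.: Adaptive sensing performance lower bounds for sparse signal detection and support estimation. Bernoulli **20**(4), 2217–2246 (2014)
9. Castro, R.M., Nowak, R.D.: Minimax bounds for active learning. IEEE Trans. Inform. Theory **54**(5), 2339–2353 (2008)
10. Christ, M.: On the restriction of the Fourier transform to curves: endpoint results and the degenerate case. Trans. Amer. Math. Soc. **287**, 223–238 (1985)
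11. Coughlan, J.M., Yuille, A.L.: Bayesian A* tree search with expected O(N) node expansions: applications to road tracking. Neural Comput. **14**(8), 1929–1958 (2002)
12. Drury, S.W.: Restrictions of Fourier transforms to curves. Ann. Inst. Fourier **35**(1), 117–123 (1985)
13. Haupt, J., Castro, R., Nowak, R.: Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Trans. Inform. Theory **57**(9), 6222–6235 (2011)
14. Horev, I., Nadler, B., Arias-Castro, E., Galun, M., Basri, R.: Detection of long edges on a computational budget: a sublinear approach. SIAM J. Imaging Sci. **8**(1), 458–483 (2015)
15. Kazimirov, D., Nikolaev, D.: A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images. arXiv:2509.00231 (2025)
16. Kumar, P., Zackay, B.: Coherent signal detection with pruning. I. Finding short-period binary pulsars in circular orbits. arXiv:2607.07700 (2026)
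17. Ofir, N., Galun, M., Nadler, B., Basri, R.: Fast detection of curved edges at low SNR. In: Proceedings of CVPR (2016)
18. Smith, K.M.: New algorithms for radio pulsar search. arXiv:1610.06831 (2016)
19. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
20. Wang, Y.-Q., Trouvé, A., Amit, Y., Nadler, B.: Detecting curved edges in noisy images in sublinear time. J. Math. Imaging Vis. (2016). doi:10.1007/s10851-016-0689-x
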